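# Exact omnibus goodness-of-fit tests for regular parametric families

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability integral transform turns a sample into independent uniform variables when the parameter is known. We show that this can be achieved without knowing the parameter, in every regular parametric family, if the sample size may exceed $n$ with vanishing probability. We construct variables $V_1,\dots,V_n$ that are exactly i.i.d. uniform, for every $n$ and every parameter value, and that asymptotically retain all the information about lack of fit. No sufficient statistic or group structure is needed, and the data may be multivariate or discrete. If the family has $r$ continuous derivatives, the probability of needing additional observations is $o(n^{-(r-1)/2})$. For $r\ge3$, their expected number tends to zero. The exponent and the threshold are optimal, and for some analytic families a fixed sample size cannot succeed. As an application, the trigonometric statistic of Desgagné and Ouimet has an asymptotically equivalent version that is exactly $\chi^2_2$ under the null hypothesis and consistent against every distribution outside the closure of the family.

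## 1. Introduction

Testing the fit of a fully specified continuous distribution $F$ is a distribution-free problem. The variables $F(X_i)$ are i.i.d. uniform, so every statistic computed from them has a known null law at every sample size. Most hypotheses of interest, however, specify a family $F(\cdot\,|\,\theta)$. David and Johnson (1948) showed that the probability integral transform (PIT) loses both uniformity and independence when $\theta$ is estimated. Much of the later theory of goodness of fit seeks to repair this loss.

Known exact repairs require special structure. Location–scale families can be treated by invariance. The random substitution of Durbin (1961) and the conditional PIT of O'Reilly and Quesenberry (1973) rely on a low-dimensional sufficient statistic. Wijsman (1958) and Linnik (1968) constructed similar tests in exponential families under polynomial constraints, and Linnik's work also shows that informative similar tests need not exist. Zhang, Ramdas and Wang (2024) and He and Cheng (2026) obtain powerful exact pivots when the null hypothesis consists of finitely many distributions.

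For general families, the repairs are approximate. They include the transformations of Khmaladze (1981, 2016), prepivoting (Beran, 1988), and approximate co-sufficient sampling (Barber and Janson, 2022; Bhaduri et al., 2025). The PIT evaluated at a posterior draw is exactly uniform after averaging over the prior (Johnson, 2007), but not in general at a fixed $\theta$. Maximizing a $p$-value over $\theta$ controls the level (Dufour, 2006), but does not produce a pivot.

Our starting point is the statistic $T_n$ of Desgagné and Ouimet (2025), a quadratic form in the first two trigonometric moments of the fitted PIT. Their aim is an omnibus test whose critical values come from a single chi-square table, whatever the family and the nuisance parameter. The statistic meets this aim in part. Its $\chi^2_2$ law is only asymptotic, and it is not consistent against alternatives that leave both moments at zero. We ask whether the aim can be met exactly, and more generally whether every regular composite hypothesis can be reduced exactly to the hypothesis of uniformity.

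The answer is yes if the sample size is allowed to be random, a device used by Stein (1945) to remove an unknown normal variance. Here its cost is negligible. The results are as follows.

1. Every regular family admits an exact PIT that loses no asymptotic information about lack of fit (Theorem 1). Exactness holds on the whole parameter space, including its singular points.
2. Three derivatives suffice for the expected sample size to be $n+o(1)$.
3. Asymptotically chi-square statistics such as $T_n$ and Rao's score statistic have asymptotically equivalent versions that are exactly chi-square and omnibus (Proposition 1).
4. The random sample size cannot be avoided, and its cost has the optimal exponent (Theorem 2).

The main tool is a Bernoulli factory, which simulates a coin of bias $f(p)$ from a coin of unknown bias $p$ (Keane and O'Brien, 1994; Nacu and Peres, 2005). Holtz, Nazarov and Peres (2011) related its running time to the smoothness of $f$. We need a multivariate version of their upper bound with explicit dependence on $f$, and we give a short proof. It combines unbiased estimation by Fourier inversion, in the spirit of Kolmogorov (1950), with a randomized choice of level, as in Rhee and Glynn (2015). Consistency is obtained by a device akin to the power enhancement of Fan, Liao and Yao (2015).

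Section 2 states the main theorem, and Section 3 applies it to specific families. Section 4 gives the lower bounds, Section 5 treats local alternatives, and Section 6 concludes. All proofs are in the Supplementary material.

## 2. Goodness-of-fit tests based on an exact transform

Let $X_1,X_2,\dots$ be i.i.d. observations in $\mathbb R^q$, and consider
$$\mathcal H_0: X_i\sim P_\theta\ \text{ for some }\theta\in\Theta\subseteq\mathbb R^p .$$
Let $Q(\cdot,\theta)$ be a measurable map with $Q(U,\theta)\sim P_\theta$ when $U$ is uniform on $(0,1)^q$. For $q=1$ we take the quantile function. Fix $r\in\{1,2,\dots,\infty\}$ and an open subset $\Theta_0$ of $\mathbb R^p$, contained in $\Theta$, on which the following conditions hold.

- **(A1)** For each $g\in C_c^\infty(\mathbb R^q)$, the map $\theta\mapsto\mathsf E_\theta g(X)$ is of class $C^r$ on $\Theta_0$. The map $\theta\mapsto Q(U,\theta)$ is continuous in probability on $\Theta_0$, which is automatic when $q=1$.
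- **(A2)** At each $\theta\in\Theta_0$, the family is differentiable in quadratic mean, with score $s_\theta$ and nonsingular information $I(\theta)$.
- **(A3)** If $\theta\in\Theta_0$, $\theta_k\in\Theta$ and $P_{\theta_k}\to P_\theta$ weakly, then $\theta_k\to\theta$.

No smoothness is required on $\Theta\setminus\Theta_0$, and no set is assumed compact. The directions of lack of fit at $\theta$ form the space
$$\mathcal L_\theta=\{\varphi\in L^2(P_\theta):\ \mathsf E_\theta\varphi=0,\ \mathsf E_\theta(\varphi s_\theta)=0\}.$$

**Definition.** A *transform of size $n$* consists of an almost surely finite stopping time $N_n$ and variables $V=(V_1,\dots,V_n)$, with $V_i\in(0,1)^q$, computed from $X_1,\dots,X_{N_n}$. Both may use independent randomization. The transform is *exact* if the $V_i$ are i.i.d. uniform under $P_\theta$ for every $\theta\in\Theta$. A sequence of transforms is *lossless at $\theta$* if, under $P_\theta$,
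$$\frac1{\sqrt n}\sum_{i=1}^n\big\{\varphi(Q(V_i,\theta))-\varphi(X_i)\big\}\xrightarrow{\ \mathsf P\ }0\qquad\text{for every }\varphi\in\mathcal L_\theta .$$

In the continuous univariate case, losslessness means that the $V_i$ behave like the unobservable $F(X_i\,|\,\theta)$ in every direction orthogonal to the scores. Write $C_n(V)=n^{-1}\sum_i\cos(2\pi V_{i,1})$, where $V_{i,1}$ is the first coordinate of $V_i$.

**Theorem 1.** *Under (A1)–(A3), there is a sequence of transforms, with $N_n\ge n$ independent of the observations, that has the following properties.*

*(a) It is exact for every $n$.*

*(b) It is lossless at every $\theta\in\Theta_0$.*

*(c) For some sequence $\gamma_n\to0$,*
$$\mathsf P(N_n>k)\le\gamma_n\sqrt n\,k^{-r/2}\qquad\text{for all }k\ge n .$$
*If $r=\infty$, this holds with every finite exponent. In particular, $\mathsf P(N_n=n)\to1$, and $\mathsf EN_n=n+o(1)$ when $r\ge3$.*

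*(d) For some sequence $t_n\to\infty$, we have $\mathsf P\{\sqrt n\,C_n(V)>t_n\}\to1$ under every distribution outside the weak closure of $\{P_\theta:\theta\in\Theta\}$.*

*(e) If $q=1$ and the $P_\theta$ are continuous, then $V$ has the same ranks as $X_1,\dots,X_n$. Moreover, under each $\theta\in\Theta_0$, there are random vectors $\tilde\theta_n=\theta+O_{\mathsf P}(n^{-1/2})$ such that*
$$\max_{i\le n}\big|V_i-F(X_i\,|\,\tilde\theta_n)\big|=o_{\mathsf P}(n^{-1/2}).$$

The theorem yields exact versions of asymptotic chi-square tests.

**Proposition 1.** *Assume (A1)–(A3), and let $\Theta_1\subseteq\Theta_0$ be open and nonempty. For $\theta\in\Theta_1$, let $\varphi_\theta$ be a vector of $d$ orthonormal elements of $\mathcal L_\theta$ such that $\theta\mapsto\varphi_\theta\circ Q(\cdot,\theta)$ is continuous in $L^2$. Suppose that, under each $\theta\in\Theta_1$,*
$$T_n=\Big|n^{-1/2}\sum_{i=1}^n\varphi_\theta(X_i)\Big|^2+o_{\mathsf P}(1).\tag{1}$$
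*Then there is a randomized statistic $T_n^*$, whose sample size satisfies Theorem 1(c), such that:*

*(i) $T_n^*$ is exactly $\chi^2_d$ for every $n$ and every $\theta\in\Theta$;*

*(ii) $T_n^*-T_n\to0$ in probability under each $\theta\in\Theta_1$;*

*(iii) $T_n^*\to\infty$ in probability under every distribution outside the weak closure of the family.*

**Remark 1.** For $q=1$, the Kolmogorov–Smirnov, Kuiper, Cramér–von Mises, Anderson–Darling and Watson statistics of $V$ have exactly their classical null laws for a simple hypothesis. Each of them diverges when $\sqrt n\,C_n(V)$ does, so the tests are consistent by (d). Their local power need not equal that of their estimated-parameter versions, because $V$ contains noise in the directions of the scores. Proposition 1 discards this noise.

**Remark 2.** If $V$ is replaced by fresh uniform variables whenever $N_n>n$, the result is a lossless transform of exactly $n$ observations. Its law is within $o(n^{-(r-1)/2})$ of the uniform law in total variation, uniformly over $\Theta$.

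**Remark 3.** The construction has three steps. The first uses most of the sample to assign the trigonometric moments to one of finitely many cells, and deliberately gives each cell slightly too little probability. The deficit is a function of $\theta$, and the key estimate is that its $C^r$ norm is $o(\sqrt n)$. For comparison, the $r$th derivative of the probability of a general event can be of order $n^{r/2}$. This smoothness allows the second step to supply the deficit exactly, with high probability from the $o(n)$ observations that remain. The third step draws $V$ from the uniform law conditioned on the chosen cell.

## 3. Exact tests for specific distributions

The eleven families of Desgagné and Ouimet (2025), in their parametrization, satisfy (A1)–(A3) with $r=\infty$ and the sets $\Theta_0$ of Table 1. Condition (A1) follows by differentiating under the integral sign, after the substitution $x=\mu+\sigma y$ when there is a location parameter. Condition (A2) is standard.

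For (A3), the beta parameters are continuous functions of the first two moments. Each other family is, after a fixed transformation of the data, a scale or location–scale family with at most one shape parameter. By convergence of types, it suffices to exclude sequences whose shape tends to an end of its range. Along such a sequence, either the standardized law converges to a law outside the family, or an invariant ratio of quantiles tends to $1$ or $\infty$. The second case is marked "degenerate" in Table 1.

| Family | $\Theta_0$ | Limits of the shape |
|---|---|---|
| Exponential power | $\lambda>1/2$ | degenerate; uniform |
| Half exponential power | $\Theta$ | degenerate; uniform |
| Skew normal | $\lambda\ne0$ | half-normal, up to sign |
| Generalized gamma (for $\ln X$) | $\Theta$ | reflected exponential; normal |
| Logistic | $\Theta$ | no shape parameter |
| Student's $t$ | $\Theta$ | degenerate; normal |
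| Gompertz, Lomax | $\Theta$ | degenerate; exponential |
| Inverse Gaussian | $\Theta$ | Lévy; degenerate |
| Beta | $\Theta$ | not needed |
| Kumaraswamy (for $-\ln X$) | $\Theta$ | degenerate at both ends |

*Table 1. Regular parameter sets. Exactness also holds outside $\Theta_0$.*

With maximum likelihood estimation, the usual linearization of the trigonometric statistic is (1) with $d=2$ and
$$\varphi_\theta=\Sigma(\theta)^{-1/2}\Big\{\big(\cos2\pi F(\cdot\,|\,\theta),\ \sin2\pi F(\cdot\,|\,\theta)\big)^{\!\top}-G(\theta)I(\theta)^{-1}s_\theta\Big\}.$$
Here $G$ is the covariance between the trigonometric pair and the score, and $\Sigma=\frac12\mathrm{Id}-GI^{-1}G^\top$. Take $\Theta_1$ to be the part of $\Theta_0$ where $\Sigma$ is nonsingular. Proposition 1 then gives an exactly $\chi^2_2$ omnibus version of $T_n$, with $\mathsf EN_n-n$ smaller than every power of $1/n$.

**Remark 4.** Nonsingularity of $\Sigma$ must be assumed. For the Cauchy family, $\sin2\pi F=-2y/(1+y^2)$ and $\cos2\pi F=(y^2-1)/(1+y^2)$, where $y=(x-\mu)/\sigma$. These are multiples of the two scores, so $\Sigma=0$ and $T_n$ is undefined. Theorem 1 still applies.

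**Remark 5.** Conditions (A1)–(A3) involve no Lebesgue density. They cover regular multivariate models, discrete models, and models censored at a known time.

## 4. The cost of exact size

Consider the densities
$$f_{x,y}(t)=1+x\cos2\pi t+y\sin2\pi t,\qquad 0<t<1,\quad |x|,|y|\le\tfrac14 .$$
Given $w\in C^r$ with $|w|\le1/5$, let $P_\theta$ have density $f_{\theta,w(\theta)}$ for $|\theta|<1/4$. This family satisfies (A1)–(A3) with $\Theta_0=\Theta$. Part (a) below is the classical algebraic obstruction to similarity, and part (b) is a quantitative form of it.

**Theorem 2.** *(a) Let $w(\theta)=e^\theta/10$. If a randomized statistic of a bounded number of observations has the same law under every $P_\theta$, then it has that law under every $f_{x,y}$. In particular, no sequence of exact transforms with $N_n=n$ is lossless.*

*(b) For each finite $r$, there is a $w\in C^r$ with the following property. Every sequence of transforms that is lossless on $\Theta$ satisfies, for every $\gamma>0$ and all large $n$,*
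$$\sup_\theta\Big\{d_{\rm TV}\big(\mathrm{Law}_\theta(V),\,\mathrm{uniform}\big)+\mathsf P_\theta(N_n>2n)\Big\}\ \ge\ n^{-(r-1)/2-\gamma}.\tag{2}$$

The bound allows data-dependent stopping. It shows that the exponent $(r-1)/2$ is optimal, both for $\mathsf P(N_n>n)$ in Theorem 1 and for the error in Remark 2. For exact transforms it also gives $\sup_\theta\mathsf E_\theta(N_n-n)_+\ge n^{(3-r)/2-\gamma}$. Hence three is the smallest number of derivatives that guarantees a vanishing expected number of additional observations.

## 5. Asymptotic power under sequences of local alternatives

Fix $\theta\in\Theta_0$, and let the observations have law $P_n$, where
$$\int\Big\{\sqrt n\,(dP_n^{1/2}-dP_\theta^{1/2})-\tfrac12h\,dP_\theta^{1/2}\Big\}^2\to0 .$$
Let $h^\perp$ be the projection of $h$ on $\mathcal L_\theta$.

**Proposition 2.** *For a sequence of transforms that is lossless at $\theta$ and has $\mathsf P_\theta(N_n=n)\to1$, and for every $\varphi\in\mathcal L_\theta$, under $P_n$,*
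$$n^{-1/2}\sum_{i=1}^n\varphi(Q(V_i,\theta))\rightsquigarrow\mathcal N\big(\mathsf E_\theta(\varphi h),\|\varphi\|^2\big).$$
*If $h^\perp\ne0$, the one-sided level-$\alpha$ test with $\varphi=h^\perp$ has limiting power $\Phi\{\Phi^{-1}(\alpha)+\|h^\perp\|\}$. No level-$\alpha$ tests of $\mathcal H_0$ based on $X_1,\dots,X_n$ have greater limiting power. If $\theta\in\Theta_1$, then $T_n^*$ and $T_n$ both converge in law to $\chi^2_d(|\mathsf E_\theta(\varphi_\theta h)|^2)$.*

Thus, for the transform of Theorem 1, every point of the local power envelope is attained by a test based on $V$ whose rejection probability is exactly $\alpha$ throughout $\Theta$.

## 6. Summary and outlook

Every regular composite goodness-of-fit hypothesis can be reduced exactly to uniformity with no asymptotic loss of power. For smooth families, the expected number of additional observations tends to zero. In general it cannot be made equal to zero.

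These are existence results. The transform is randomized, and exactness refers to the overall law, averaged over $N_n$. The proof uses a diagonal argument and gives no rate in Theorem 1(b). It would be valuable to find a computationally convenient version, and to allow the number of parameters to grow with $n$.

# Supplementary material

Throughout, $C$ and $c$ denote positive constants that do not depend on $n$. When $r=\infty$, statements involving $r$ are understood for each finite value.

## S1. Proof of the reduction to a multinomial model

Choose functions $g_1,g_2,\dots$ with values in $[1/4,3/4]$ such that the $g_i-1/2$ belong to $C_c^\infty(\mathbb R^q)$ and span a uniformly dense subspace of $C_c(\mathbb R^q)$. Let each function occur infinitely often in the list.

Attach to each observation $X$ a sequence of conditionally independent bits, the $i$th being $1$ with probability $g_i(X)$. By the law of large numbers, $X$ is almost surely a function of its bits. Let $Y$ denote the first $b$ bits, identified with a vertex of the standard simplex $\Delta\subset\mathbb R^D$, where $D=2^b-1$. The mean of $Y$ determines its law. Distances in $\Delta$ are total variation distances between these laws.

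Put $\pi(\theta)=\mathsf E_\theta Y$. The conditional probability of each vertex given $X$ is at least $4^{-b}$, and it is a constant plus a function in $C_c^\infty$. Hence $\pi$ is $C^r$ on $\Theta_0$, and the closure $\mathcal M$ of $\pi(\Theta)$ is a compact subset of the interior of $\Delta$.

**Lemma 1.** *Let $K\subset\Theta_0$ be compact. For all large $b$, there are an open set $O\supset\pi(K)$ and a $C^r$ map $\vartheta:O\to\mathbb R^p$ such that $\vartheta(\pi(\theta))=\theta$ whenever $\theta\in\Theta$ and $\pi(\theta)\in O$.*

*Proof.* Put $m_i(\theta)=\mathsf E_\theta g_i$. For $i\le b$ this is an affine function of $\pi(\theta)$. On $\Theta_0$ we have $\nabla m_i=\mathsf E_\theta(g_is_\theta)$. If $t$ is orthogonal to all these gradients, then $t^\top s_\theta=0$ almost surely, so $t=0$. Thus, near each point of $K$, some $p$ of the $m_i$ form a $C^r$ chart. By compactness, there are $\delta>0$ and $b_0$ such that every ball of radius $\delta$ centered in $K$ lies in the domain of such a chart, with indices at most $b_0$.

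For all large $b$,
$$\max_{i\le b}|m_i(\theta)-m_i(\theta')|\ge1/b\qquad\text{if }\theta'\in K,\ \theta\in\Theta,\ |\theta-\theta'|\ge\delta .$$
Otherwise, along a subsequence, there would be pairs with $\theta'_b\to\theta^*\in K$, $|\theta_b-\theta_b'|\ge\delta$ and $m_i(\theta_b)\to m_i(\theta^*)$ for every $i$. This contradicts (A3).

For each $\theta'\in K$, the inverse of the chart therefore has the required property on a neighborhood of $\pi(\theta')$. Glue these maps with a smooth partition of unity. ∎

The next lemma shows that the law of a normalized multinomial vector depends smoothly on its parameter, uniformly in the sample size.

**Lemma 2.** *Let $Y_1,\dots,Y_n$ be i.i.d. vertices with mean $z\in\Delta$, and put $H=\sqrt n(\bar Y-z)$. If $G$ is smooth and its derivatives of orders $0,\dots,3k$ are bounded by $A(1+|h|)^s$, then the derivatives of $z\mapsto\mathsf E_zG(H)$ of order at most $k$ are bounded by $CA$, where $C=C(D,k,s)$.*

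*Proof.* Let $p_y(z)$ be the probability of the vertex $y$, an affine function of $z$. Define
$$\mathcal T_zG(h)=\sum_yp_y(z)\,G\big(h+(y-z)/\sqrt n\big),$$
so that $\mathsf E_zG(H)=\mathcal T_z^nG(0)$. Since $\sum_yp_y(z)(y-z)=0$, Taylor's formula gives
$$\mathcal T_zG(h)=G(h)+\frac1n\sum_yp_y(z)\int_0^1(1-t)\,G''\Big(h+t\frac{y-z}{\sqrt n}\Big)[y-z,y-z]\,dt .$$
A $z$-derivative of $\mathcal T_z$ of order $l\ge1$ is therefore $n^{-1}$ times a combination, of bounded total weight, of derivatives of order at most $l+2$ translated by $O(n^{-1/2})$. All these operators commute.

By Leibniz's rule, a derivative of $\mathcal T_z^n$ of order at most $k$ is a sum, over $i\le k$, of $O(n^i)$ products with exactly $i$ differentiated factors. Applied to $G$ at $0$, each product involves derivatives of order at most $k+2i\le3k$. It is bounded by
$$CAn^{-i}\,\mathsf E\Big(1+\Big|n^{-1/2}\sum_{l\le n-i}(Y_l-z)\Big|\Big)^s\le C'An^{-i},$$
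by Hoeffding's inequality. ∎

## S2. Proof of the exact simulation bound

Fix a real, even $\eta\in C_c^\infty(\mathbb R^D)$ equal to $1$ for $|\omega|\le1/2$ and to $0$ for $|\omega|\ge1$. Let $S_\Lambda$ be the Fourier multiplier with symbol $\eta(\omega/\Lambda)$. Its kernel is a Schwartz function with integral one and vanishing higher moments. For $f\in C_c^r$, Taylor's formula gives
$$\|f-S_\Lambda f\|_\infty\le C\Lambda^{-r}\|f\|_{C^r}.\tag{3}$$
For fixed $f$, uniform continuity of the $r$th derivatives gives in addition, as $\Lambda\to\infty$,
$$\|f-S_\Lambda f\|_{C^k}=o(\Lambda^{k-r})\quad(k\le r),\qquad\|S_\Lambda f\|_{C^k}=o(\Lambda^{k-r})\quad(k>r).\tag{4}$$

**Lemma 3.** *Let $u$ be a probability vector on a finite set of labels. Let $f=(f_\ell)\in C_c^r(\mathbb R^D)$ satisfy $\sum_\ell f_\ell=0$ and $u_\ell+f_\ell\ge c_0>0$. Let $m\ge C_0(1+\|f\|_{C^1}^2)$ be an integer, where $C_0$ depends only on $c_0$, $D$ and the number of labels.*

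*One can draw $N'\ge m$ independently of the data, and generate a label from $Y_1,\dots,Y_{N'}$, so that the label has law $u+f(z)$ whenever $\mathsf EY=z\in\Delta$, and*
$$\mathsf P(N'>x)\le C\|f\|_{C^r}\,x^{-r/2}\qquad(x\ge m).$$
*Here $C$ depends only on $r$, $c_0$, $D$ and the number of labels. The procedure does not depend on $r$.*

*Proof.* **Band-limited functions.** Let $k\ge8$, and let $g(z)=\int\hat g(\omega)e^{i\omega\cdot z}d\omega$ be a real Schwartz function with $\hat g$ supported in $|\omega|\le\sqrt k$. Let $p_k(\nu)$ be the Poisson probabilities with mean $k$. Define the real statistics
$$g^{[\nu]}=\int\hat g(\omega)\prod_{l=1}^\nu\Big(1+\frac{i\omega\cdot Y_l}k\Big)d\omega .$$
Since $\sum_\nu p_k(\nu)(1+i\omega\cdot z/k)^\nu=e^{i\omega\cdot z}$,
$$\sum_{\nu\ge0}p_k(\nu)\,\mathsf Eg^{[\nu]}=g(z).\tag{5}$$

Put $\hat y_\nu=k^{-1}\sum_{l\le\nu}Y_l$. The product in $g^{[\nu]}$ equals $e^{i\omega\cdot\hat y_\nu}M(\omega/\sqrt k)$, where
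$$M(\xi)=\prod_{l=1}^\nu\big(1+i\xi\cdot Y_l/\sqrt k\big)e^{-i\xi\cdot Y_l/\sqrt k}.$$
Every complex number $v$ satisfies $|(1+v)e^{-v}|\le e^{|v|^2/2}$, and $|Y_l|\le1$. Hence $|M|\le e^{5\nu/k}$ on the complex ball of radius $3$. By Cauchy's estimates, the derivatives of $M(\xi)\eta(\xi/2)$ of order at most $D+2$ are bounded by $Ce^{5\nu/k}$. It follows that $M(\xi)\eta(\xi/2)=\int J(t)e^{i\xi\cdot t}dt$, with
$$\int J=1,\qquad\int(1+|t|)\,|J(t)|\,dt\le Ce^{5\nu/k}.$$
As $\eta(\xi/2)=1$ for $|\xi|\le1$, we get $g^{[\nu]}=\int J(t)\,g(\hat y_\nu+t/\sqrt k)\,dt$. Therefore
$$|g^{[\nu]}|\le Ce^{5\nu/k}\|g\|_\infty,\qquad|g^{[\nu]}-g(\hat y_\nu)|\le Ce^{5\nu/k}\|\nabla g\|_\infty/\sqrt k.\tag{6}$$
We also have
$$p_k(\nu)e^{5\nu/k}\le Cp_{k'}(\nu),\qquad k'=ke^{5/k}\le2k.\tag{7}$$

**Decomposition of $f$.** Take $C_0\ge32$ and put $k_i=4^{i-1}m$ for $i\ge0$. Write $f=\sum_{i\ge0}f_{(i)}$, where $f_{(0)}=S_{\sqrt{k_0}}f$ and $f_{(i)}=S_{\sqrt{k_i}}f-S_{\sqrt{k_{i-1}}}f$. By (3), $\|f_{(i)}\|_\infty\le C\|f\|_{C^r}k_i^{-r/2}$ for $i\ge1$. Apply the preceding construction to each coordinate of $f_{(i)}$, with $k=k_i$, and set
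$$F_\nu=\sum_{i\ge0}p_{k_i}(\nu)f_{(i)}^{[\nu]},\qquad w_\nu=\|F_\nu\|_\infty/c_0 .$$
The vector $F_\nu$ depends on $Y_1,\dots,Y_\nu$, and its coordinates sum to zero. By (5)–(7), $\sum_\nu\mathsf EF_\nu=f(z)$, with absolute convergence.

Let $x\ge m$. If $4k_i\le x$, a Poisson variable with mean at most $2k_i$ exceeds $x$ with probability at most $e^{-x/6}$. Consequently,
$$\sum_{\nu>x}w_\nu\le Ce^{-x/6}\sum_{i\ge0}\|f_{(i)}\|_\infty+C\sum_{i:\,4k_i>x}\|f_{(i)}\|_\infty\le C\|f\|_{C^r}x^{-r/2}.\tag{8}$$

**The procedure.** Put $w=\sum_{\nu>m}w_\nu$ and $F=\sum_{\nu\le m}F_\nu$. By (3), (6) and (7),
$$\Big|F-\sum_{\nu\le m}p_{k_0}(\nu)f(\hat y_\nu)\Big|\le C\|f\|_{C^1}/\sqrt m,$$
where $\hat y_\nu$ is formed with $k=k_0$. Since $f$ vanishes outside a compact set, $u_\ell\ge c_0$. So $u+\sum_{\nu\le m}p_{k_0}(\nu)f(\hat y_\nu)$ is a convex combination of vectors with coordinates at least $c_0$.

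For $C_0$ large, the coordinates of $u+F$ are thus at least $c_0/2$. Also $w\le c_0/2$, by (8) with $r=1$. Hence $u+F/(1-w)$ is a probability vector, and so is $u+F_\nu/w_\nu$ when $w_\nu>0$.

With probability $1-w$, take $N'=m$ and draw the label from $u+F/(1-w)$. For $\nu>m$, with probability $w_\nu$, take $N'=\nu$ and draw it from $u+F_\nu/w_\nu$. The label has law $u+\sum_\nu\mathsf EF_\nu=u+f(z)$, and (8) is the required tail bound. ∎

## S3. Proof of Theorem 1: construction at a fixed accuracy

Exhaust $\Theta_0$ by compact sets $K_j\subset\operatorname{int}K_{j+1}$. In this section $j\ge5$ is fixed, $\varepsilon=1/j$, and $n\to\infty$. Constants may depend on $j$.

Apply Lemma 1 to $K_{j+1}$, with $b\ge j$. It shows in particular that the derivative $\dot\pi$ has full rank on $K_{j+1}$. Now shrink $O$ so that $\vartheta(O)\subset\operatorname{int}K_{j+1}$, keeping $\pi(K_j)\subset O$. The map $\rho=\pi\circ\vartheta$ is $C^r$ on $O$ and fixes every point of $\pi(\Theta)\cap O$.

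**The target statistic.** Let $\tau_1,\tau_2,\dots$ be the real trigonometric orthonormal basis of the mean-zero functions on $(0,1)^q$, with $\tau_1(u)=\sqrt2\cos2\pi u_1$. Put $\tau=(\tau_1,\dots,\tau_j)^\top$ and $Z_n(v)=n^{-1/2}\sum_{i\le n}\tau(v_i)$.

For $\theta\in K_{j+1}$, realize $X$ as $Q(U,\theta)$ and generate $Y$ from $X$. Let $\Pi$ be the orthogonal projection on the mean-zero functions of $Y$ that are orthogonal to $s_\theta(X)$. Because $\operatorname{Cov}(Y,s_\theta)=\dot\pi(\theta)$,
$$\Pi\tau(U)=B(\theta)\{Y-\pi(\theta)\},\qquad B(\theta)\dot\pi(\theta)=0.\tag{9}$$
The matrix $B$ is continuous on $K_{j+1}$. Indeed, it is determined by the nonsingular matrix $\operatorname{Cov}(Y)$, the full-rank matrix $\dot\pi$, and $\operatorname{Cov}(\tau(U),Y)$, all of which are continuous by (A1). Put $R(\theta)=\{\mathrm{Id}-\operatorname{Cov}(\Pi\tau(U))\}^{1/2}$.

Let $m=\lfloor n/j\rfloor$ and $n'=n-m$. Let $\bar Y$ be the mean of $Y_1,\dots,Y_{n'}$, and let $\zeta$ be an independent standard normal vector in $\mathbb R^j$. Uniformly on $K_{j+1}$,
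$$W^\circ:=B(\theta)\sqrt{n'}\{\bar Y-\pi(\theta)\}+R(\theta)\zeta\rightsquigarrow\mathcal N(0,\mathrm{Id}).\tag{10}$$

**The labels.** Partition $\mathbb R^j$ into sets $A_0,\dots,A_L$ as follows. Let $A_0=\{x:x_1>j\}$. Let $A_1,\dots,A_{L-1}$ be cubes of diameter at most $\varepsilon$ with total standard normal probability at least $1-\varepsilon$. Let $A_L$ be the remainder. For i.i.d. uniform $U_i$,
$$\lambda_{n,\ell}:=\mathsf P\{Z_n(U_1,\dots,U_n)\in A_\ell\}\to\lambda_\ell:=\mathsf P(\zeta\in A_\ell)>0 .$$
For $1\le\ell\le L$, choose $\alpha_\ell\in C_c^\infty(\mathbb R^j)$, with $\alpha_L=0$, such that
$$0\le\alpha_\ell\le(1-2\varepsilon)\mathbf 1_{A_\ell},\qquad\sum_\ell\mathsf E\alpha_\ell(\zeta)\ge1-3\varepsilon .$$

**An observable version of $W^\circ$.** Choose $\kappa,\chi\in C_c^\infty(O)$ with values in $[0,1]$. Require that $\kappa=1$ on $\pi(K_j)$, that $\kappa$ vanish at distance at least $\varepsilon$ from $\mathcal M$, and that $\chi=1$ on a neighborhood of $\operatorname{supp}\kappa$.

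Let $\bar B,\bar R\in C_c^\infty(\mathbb R^D)$ be within $\delta$ of $B\circ\vartheta$ and $R\circ\vartheta$ on $\operatorname{supp}\kappa$. The number $\delta>0$ is fixed in Lemma 4. Define
$$\Psi(z)=\chi(z)\bar B(z)\{z-\rho(z)\},\qquad\Psi_n=S_{\sqrt{n'}}\Psi,\qquad W=\sqrt{n'}\,\Psi_n(\bar Y)+\bar R(\bar Y)\zeta .$$
The function $\Psi$ belongs to $C_c^r(\mathbb R^D)$ and vanishes on $\pi(\Theta)$.

**Step 1.** If $\bar Y$ is at distance at least $\varepsilon$ from $\mathcal M$, return the label $0$. Otherwise return $\ell\ge1$ with probability $\kappa(\bar Y)\alpha_\ell(W)$, and return no label with the remaining probability.

Let $a_\ell(z)$ be the probability that Step 1 returns $\ell$ when $\mathsf EY=z$. It is a polynomial in $z$.

**Lemma 4.** *For $\delta$ small enough and all large $n$:*

*(i) $a_\ell(\pi(\theta))\le(1-\varepsilon)\lambda_\ell$ for $\ell\ge1$ and $\theta\in K_{j+1}$;*

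*(ii) $\sum_{\ell\ge1}a_\ell(\pi(\theta))\ge1-4\varepsilon$ and $\mathsf P_\theta(|W-W^\circ|>\varepsilon)\le\varepsilon$ for $\theta\in K_j$;*

*(iii) for $\ell\ge1$, uniformly on $K_{j+1}$, the derivatives of $a_\ell\circ\pi$ of order less than $r$ are $O(1)$, and those of order $r$ are $o(\sqrt n)$.*

*Proof.* Suppose $\pi(\theta)\in\operatorname{supp}\kappa$. By (9),
$$\Psi'(\pi(\theta))=\bar B(\pi(\theta))\{\mathrm{Id}-\dot\pi(\theta)\vartheta'(\pi(\theta))\}=B(\theta)+O(\delta).$$
Also $\Psi(\pi(\theta))=0$, $\Psi'$ is bounded and uniformly continuous, and $\sqrt{n'}\|\Psi_n-\Psi\|_\infty\to0$ by (4). Hence $\mathsf E_\theta|W-W^\circ|\le C\delta+o(1)$ uniformly over such $\theta$, with $C$ independent of $\delta$. Since $\kappa$ and $\alpha_\ell$ are Lipschitz, (10) gives, uniformly on $K_{j+1}$,
$$\big|a_\ell(\pi(\theta))-\kappa(\pi(\theta))\,\mathsf E\alpha_\ell(\zeta)\big|\le C\delta+o(1).$$
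Choosing $\delta$ small proves (i) and (ii).

For (iii), write $y=\pi(\theta)+h/\sqrt{n'}$, and put
$$D_n(h,\theta)=\sqrt{n'}\,\Psi_n(y),\qquad G_n(h,\theta)=\kappa(y)\,\mathsf E\alpha_\ell\{D_n(h,\theta)+\bar R(y)\zeta\}.$$
Let $\mu,\nu$ be multi-indices with $|\nu|\le r$. If $|\mu|\ge1$, then
$$|\partial_h^\mu\partial_\theta^\nu D_n|\le Cn^{(1-|\mu|)/2}\|\Psi_n\|_{C^{|\mu|+|\nu|}}.$$
Since $\Psi\circ\pi=0$, we also have
$$|\partial_\theta^\nu D_n(0,\theta)|\le C\sqrt n\,\|\Psi_n-\Psi\|_{C^{|\nu|}}.$$
By (4), both right-hand sides are $O(1)$ when $|\nu|<r$ and $o(\sqrt n)$ when $|\nu|=r$. By the mean value theorem, the same bounds hold for $\partial^\nu_\theta D_n(h,\theta)$, with an extra factor $1+|h|$.

Now expand $\partial_h^\mu\partial_\theta^\nu G_n$ by the chain rule. In each term, at most one factor carries $r$ derivatives in $\theta$, and at most $r$ factors grow with $h$. Therefore
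$$|\partial_h^\mu\partial_\theta^\nu G_n|\le(1+|h|)^r\times\begin{cases}O(1),&|\nu|<r,\\ o(\sqrt n),&|\nu|=r.\end{cases}$$
Finally, $a_\ell(\pi(\theta))$ equals $\mathsf E_zG_n(\sqrt{n'}(\bar Y-z),\theta)$ evaluated at $z=\pi(\theta)$. The chain rule and Lemma 2, applied to $\partial^\nu_\theta G_n(\cdot,\theta)$, give (iii). ∎

**Extension away from the model.** Choose $\chi_0\in C_c^\infty(\operatorname{int}\Delta)$ with values in $[0,1]$, equal to $1$ on $\mathcal M$ and to $0$ at distance at least $\varepsilon/2$ from $\mathcal M$. Put
$$\tilde a_0=\chi_0a_0,\qquad\tilde a_\ell=\chi\cdot(a_\ell\circ\rho)+(1-\chi)\chi_0a_\ell\quad(\ell\ge1).$$
These functions belong to $C_c^r(\mathbb R^D)$, and $\tilde a=a$ on all of $\pi(\Theta)$.

The terms $\chi_0a_0$ and $(1-\chi)\chi_0a_\ell$ are exponentially small, together with their derivatives of each fixed order. Indeed, for $z$ in the support of the cutoff, the label in question can be returned only if $\bar Y$ is a fixed distance away from $z$. This has probability $O(e^{-cn})$ by Hoeffding's inequality. On a compact subset of $\operatorname{int}\Delta$, a derivative of order $k$ of a multinomial probability is at most $Cn^k$ times that probability.

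Since $a_\ell\circ\rho=(a_\ell\circ\pi)\circ\vartheta$, the function $\tilde a$ obeys the bounds of Lemma 4(iii) on $\mathbb R^D$. By Lemma 4(i), $0\le\tilde a_\ell\le(1-\varepsilon/2)\lambda_{n,\ell}$ for large $n$. Set $u=(\lambda_{n,0},\dots,\lambda_{n,L})$ and
$$f=\frac{u-\tilde a}{1-\sum_\ell\tilde a_\ell}-u .$$
Then $f$ has compact support, its coordinates sum to zero, $u_\ell+f_\ell\ge\varepsilon\lambda_{n,\ell}/2\ge c$, and $\|f\|_{C^r}=o(\sqrt n)$. Lemma 3 therefore applies, with $m=\lfloor n/j\rfloor$, for all large $n$.

**Step 2.** Draw $N'$ as in Lemma 3, and put $N_n=n'+N'$. If Step 1 returned no label, generate one from $Y_{n'+1},\dots,Y_{N_n}$ by Lemma 3.

**Step 3.** Given the label $\ell$, draw $V$ from the uniform law conditioned on $Z_n(V)\in A_\ell$.

Steps 1 and 2 use independent observations. For every $\theta\in\Theta$, with $z=\pi(\theta)$, the label is $\ell$ with probability
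$$a_\ell(z)+\Big\{1-\sum_ia_i(z)\Big\}\{u_\ell+f_\ell(z)\}=\lambda_{n,\ell}.$$
Thus the transform is exact. For all $n$ beyond some $n_j$, it has three further properties.

- **(P1)** $\mathsf P(N_n>k)\le\varepsilon\sqrt n\,k^{-r/2}$ for $k\ge n$. This follows from Lemma 3, because $k-n'\ge\max\{m,k/(2j)\}$ and $\|f\|_{C^r}=o(\sqrt n)$. If $r=\infty$, we require the bound for all finite $r\le j$.
- **(P2)** $\mathsf P_\theta\{|Z_n(V)-W^\circ|>2\varepsilon\}\le5\varepsilon$ for $\theta\in K_j$. This follows from Lemma 4(ii), because $W$ and $Z_n(V)$ lie in the same cube whenever Step 1 returns a nonzero label.
- **(P3)** $\mathsf P\{Z_n(V)\in A_0\}\ge1-\varepsilon$ whenever $\mathsf EY$ is at distance at least $2\varepsilon$ from $\mathcal M$. This follows from Chebyshev's inequality.

## S4. Proof of Theorem 1: conclusion

Take the $n_j$ strictly increasing, and use the construction with $j=j(n)$ when $n_j\le n<n_{j+1}$. For $n<n_5$, take $N_n=n$ and let $V$ consist of fresh uniform variables. Then $j(n)\to\infty$, and (a) and (c) hold.

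**Part (b).** Fix $\theta\in\Theta_0$ and $\varphi\in\mathcal L_\theta$. Put $\psi=\varphi\circ Q(\cdot,\theta)$, let $\beta_j$ be the vector of its first $j$ Fourier coefficients, and put $\psi_j=\beta_j^\top\tau$.

By exactness, $n^{-1/2}\sum_i\psi(V_i)-\beta_j^\top Z_n(V)$ has mean zero and variance $\|\psi-\psi_j\|^2\to0$. Since $|\beta_j|\le\|\varphi\|$, property (P2) gives
$$\frac1{\sqrt n}\sum_{i\le n}\psi(V_i)=\frac1{\sqrt{n'}}\sum_{i\le n'}(\Pi\psi_j)(Y_i)+\beta_j^\top R(\theta)\zeta+o_{\mathsf P}(1).\tag{11}$$

As $j\to\infty$, the number of bits tends to infinity. By martingale convergence, $\bar\varphi=\mathsf E(\varphi\,|\,Y)\to\varphi$ and $\bar s=\mathsf E(s_\theta\,|\,Y)\to s_\theta$ in $L^2$. Hence
$$\Pi\varphi=\bar\varphi-\mathsf E(\bar\varphi\bar s^\top)\{\mathsf E(\bar s\bar s^\top)\}^{-1}\bar s\ \to\ \varphi\quad\text{in }L^2 .$$
Since $\Pi$ is a contraction, $\Pi\psi_j\to\varphi(X)$ in $L^2$ as well.

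The Gaussian term in (11) therefore has variance $\|\psi_j\|^2-\|\Pi\psi_j\|^2\to0$. As $n'/n\to1$, the first term differs from $n^{-1/2}\sum_{i\le n}\varphi(X_i)$ by a quantity that tends to zero in $L^2$.

**Part (d).** Let $P$ be outside the weak closure of the family. There are $b$ and $c>0$ such that $\max_{i\le b}|\mathsf E_Pg_i-\mathsf E_\theta g_i|\ge c$ for all $\theta\in\Theta$. So $\mathsf E_PY$ is at distance at least $c$ from $\mathcal M$ for all large $j$. Property (P3) gives (d) with $t_n=j(n)/\sqrt2$.

**Part (e).** Put the order statistics of $X_1,\dots,X_n$ in an independent random order, follow them by $X_{n+1},X_{n+2},\dots$, and apply the construction to this i.i.d. sequence. Then reorder $V$ to have the ranks of $X_1,\dots,X_n$, with any ties broken at random. Under $\mathcal H_0$ the ranks are uniformly distributed and independent of the input, so $V$ remains i.i.d. uniform. Parts (b)–(d) are unaffected.

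Fix $\theta\in\Theta_0$. Put $U_i=F(X_i\,|\,\theta)$ and $g(u)=\mathsf E_\theta\{\mathbf 1(U_1\le u)s_\theta(X_1)\}$, a continuous function. Let $\mathbb G^U$ and $\mathbb G^V$ be the uniform empirical processes of the $U_i$ and the $V_i$. The function
$$x\mapsto\mathbf 1\{F(x\,|\,\theta)\le u\}-u-g(u)^\top I(\theta)^{-1}s_\theta(x)$$
belongs to $\mathcal L_\theta$. By (b),
$$\mathbb G^V(u)-\mathbb G^U(u)=g(u)^\top\xi_n+o_{\mathsf P}(1),$$
where $\xi_n=I(\theta)^{-1}n^{-1/2}\sum_i\{s_\theta(Q(V_i,\theta))-s_\theta(X_i)\}=O_{\mathsf P}(1)$. Both processes are asymptotically equicontinuous, so this holds uniformly in $u$.

Equality of the ranks gives $\sqrt n(V_i-U_i)=\mathbb G^U(U_i)-\mathbb G^V(V_i)$. Hence $\max_i|V_i-U_i|=O_{\mathsf P}(n^{-1/2})$. By equicontinuity again, uniformly in $i$,
$$V_i=U_i-n^{-1/2}g(U_i)^\top\xi_n+o_{\mathsf P}(n^{-1/2}).$$
By (A2), $\sup_x|F(x\,|\,\theta+t)-F(x\,|\,\theta)-t^\top g(F(x\,|\,\theta))|=o(|t|)$. Taking $\tilde\theta_n=\theta-\xi_n/\sqrt n$ completes the proof. ∎

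## S5. Proofs of Propositions 1 and 2

**Proposition 1.** For $n=1$, use an independent $\chi^2_d$ variable. Otherwise, use the first $\lfloor\sqrt n\rfloor$ observations to compute an estimator $\bar\theta$ with values in a countable dense subset of $\Theta_1$. Choose it to minimize, up to $1/n$, the Prokhorov distance between the empirical law and $P_{\bar\theta}$. By (A1) and (A3), it is consistent on $\Theta_1$.

Apply Theorem 1, with size $n_1=n-\lfloor\sqrt n\rfloor$, to the later observations. The total sample size still satisfies Theorem 1(c), after a change in $\gamma_n$. Put $\psi_\theta=\varphi_\theta\circ Q(\cdot,\theta)$ and
$$S=\begin{cases}\infty,&\text{if }\sqrt{n_1}\,C_{n_1}(V)>t_{n_1},\\ \big|n_1^{-1/2}\sum_i\psi_{\bar\theta}(V_i)\big|^2,&\text{otherwise.}\end{cases}$$
Under $\mathcal H_0$, $V$ is uniform and independent of $\bar\theta$. So the conditional distribution function $J_n$ of $S$ given $\bar\theta$ is known. Let $J$ be the $\chi^2_d$ distribution function, let $U'$ be an independent uniform variable, and put
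$$T_n^*=J^{-1}\big[J_n(S-)+U'\{J_n(S)-J_n(S-)\}\big].$$
The argument of $J^{-1}$ is exactly uniform, which proves (i).

The null probability of $S=\infty$ tends to zero by Chebyshev's inequality. Together with Theorem 1(d), this proves (iii).

Now let $\theta\in\Theta_1$. Given $\bar\theta$, the variable $n_1^{-1/2}\sum_i(\psi_{\bar\theta}-\psi_\theta)(V_i)$ has mean square $\|\psi_{\bar\theta}-\psi_\theta\|^2$, which tends to zero in probability. Thus $J_n\to J$ uniformly on $\mathbb R$, in probability. Losslessness and (1) give $S-T_n\to0$ in probability. Since $S$ is tight and $J^{-1}$ is continuous on $[0,1)$, part (ii) follows. ∎

**Proposition 2.** The log-likelihood ratio of $P_n^{\otimes n}$ to $P_\theta^{\otimes n}$ is $n^{-1/2}\sum_ih(X_i)-\|h\|^2/2+o_{\mathsf P}(1)$ (van der Vaart, 1998, Lemma 25.14). The event $\{N_n=n\}$, and $V$ on this event, depend only on $X_1,\dots,X_n$ and the randomization. By contiguity, losslessness and Proposition 1(ii) therefore persist under $P_n$. Le Cam's third lemma gives the stated limits.

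Write $h=h^\perp+t^\top s_\theta$. Under $P_{\theta+t/\sqrt n}$, the log-likelihood ratio of $P_n^{\otimes n}$ converges to $\mathcal N(-\|h^\perp\|^2/2,\|h^\perp\|^2)$. The Neyman–Pearson lemma gives the bound on power. ∎

## S6. Proof of Theorem 2

**Part (a).** The probability under $f_{x,y}$ of an event determined by a bounded number of observations and the randomization is a polynomial in $(x,y)$. The functions $\theta^ie^{k\theta}$ are linearly independent on every interval. So a polynomial that is constant on the curve $y=e^x/10$ is constant everywhere. The last assertion follows from Proposition 2, applied to the alternatives $f_{\theta,\,w(\theta)+1/\sqrt n}$.

**Part (b).** Take the $C^r$ function
$$w(\theta)=\frac1{10}\sum_{i\ge1}i^{-2}2^{-ir}\cos(2^i\theta).$$
Let $e_n$ be the left side of (2). Suppose that $e_n<n^{-(r-1)/2-\gamma}$ along a subsequence, to which we now restrict attention.

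Put $h_\theta(t)=\sin(2\pi t)/f_{\theta,w(\theta)}(t)$. Let $\varphi_\theta$ be its projection on $\mathcal L_\theta$, and put $\psi_\theta=\varphi_\theta\circ Q(\cdot,\theta)$. The function $h_\theta$ is not a multiple of the score, so $\varphi_\theta\ne0$. The map $\theta\mapsto\psi_\theta$ is continuous in $L^2$. Define
$$E_n=\Big\{\sum_i\psi_0(V_i)>0,\ N_n\le2n\Big\},\qquad u(x,y)=\mathsf P_{x,y}(E_n).$$

*Three properties of $u$.* First, if $p_n$ is the probability of $\sum_i\psi_0(V_i)>0$ under the uniform law, then
$$|u(\theta,w(\theta))-p_n|\le e_n.\tag{12}$$

Second, a $k$th derivative of $\prod_{i\le2n}f_{x,y}(X_i)$, divided by this product, is a sum over distinct indices of products of $k$ bounded centered factors. Its $L^2$ norm is $O(n^{k/2})$. Hence
$$\|u\|_{C^k}=O(n^{k/2}).\tag{13}$$

Third, there are $c>0$ and an interval $\mathcal I$ around $0$ such that
$$\liminf_n\,n^{-1/2}\,\partial_yu(\theta,w(\theta))\ge c\qquad(\theta\in\mathcal I).\tag{14}$$
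To see this, note that $\partial_yu(\theta,w(\theta))=\mathsf E_\theta\{\mathbf 1_{E_n}\sum_{i\le2n}h_\theta(X_i)\}$. Put $E_n'=\{\sum_{i\le n}\varphi_\theta(X_i)>0\}$. With $E_n'$ in place of $E_n$, this expectation divided by $\sqrt n$ tends to $\|\varphi_\theta\|/\sqrt{2\pi}$.

Since $e_n\to0$, the normalized sums of $\psi_0(V_i)$ and $\psi_\theta(V_i)$ are asymptotically jointly normal, with a correlation that tends to one as $\theta\to0$. By losslessness, $\limsup_n\mathsf P_\theta(E_n\triangle E_n')$ is therefore arbitrarily small for $\theta$ near $0$. The Cauchy–Schwarz inequality gives (14).

*Isolating one frequency.* Fix $0<\delta<\gamma/(3r)$. Put $\Lambda=n^{1/2+2\delta}$, and let $\Omega=2^{i_n}$ be the power of two in $[n^{1/2+3\delta},2n^{1/2+3\delta})$. Write $w=w_1+w_2$, where $w_1$ contains the frequencies at most $\Lambda$. Then $\|w_2\|_\infty=O(\Lambda^{-r})$, and $\|w_1^{(k)}\|_\infty=O(\Lambda^{k-1})$ for $k\ge1$. By (13),
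$$u(\theta,w(\theta))=A_n(\theta)+\sqrt n\,B_n(\theta)w_2(\theta)+O(n\Lambda^{-2r}),$$
where $A_n(\theta)=u(\theta,w_1(\theta))$ and $B_n(\theta)=n^{-1/2}\partial_yu(\theta,w_1(\theta))$. By (13) and the chain rule, the $k$th derivatives of $A_n$ and $B_n$ are $O(\Lambda^k)$.

Fix a nonzero, nonnegative $\chi\in C_c^\infty(\mathcal I)$. Integration by parts shows that the Fourier transforms of $\chi$, $\chi A_n$ and $\chi B_n$ are $O(n^{-k\delta})$, for every $k$, at all frequencies of modulus at least $\Omega/2$. The product $w_2(\theta)\cos(\Omega\theta)$ has constant term $(20\,i_n^2\,\Omega^r)^{-1}$. Its other terms have summable coefficients and frequencies of modulus at least $\Omega/2$. Therefore
$$\int\chi(\theta)\{u(\theta,w(\theta))-p_n\}\cos(\Omega\theta)\,d\theta=\frac{\sqrt n}{20\,i_n^2\,\Omega^r}\int\chi B_n+O(n\Lambda^{-2r}).\tag{15}$$

By (13), $B_n$ is bounded and differs from $n^{-1/2}\partial_yu(\theta,w(\theta))$ by $O(\sqrt n\Lambda^{-r})=o(1)$. So (14) and Fatou's lemma give $\liminf\int\chi B_n>0$. The main term in (15) is thus of order $n^{-(r-1)/2-3r\delta}/\ln^2n$. The remainder is $O(n^{-(r-1)-4r\delta})$, which is of smaller order.

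The left side of (15) is $O(e_n)$ by (12). Hence $e_n\ge c\,n^{-(r-1)/2-3r\delta}/\ln^2n$ for large $n$. Since $3r\delta<\gamma$, this contradicts the choice of the subsequence. ∎
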